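# EQUIRECURRENCE AND THE ESTIMATION OF MARKOV TRANSITION FUNCTIONS WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

Let $\{X_n\}$ be a Markov chain in a Euclidean space which almost surely visits each set charged by its initial law $\mu$ and avoids each $\mu$-null set. No stationarity, invariant measure, density or continuity is assumed. We call the chain *equirecurrent* if, for every $\delta>0$, the hitting times of the sets of $\mu$-measure at least $\delta$ are uniformly tight. This is strictly weaker than Harris recurrence. We prove that an equirecurrent chain has a $\sigma$-finite invariant measure, and that on every set of finite invariant measure Yakowitz's estimator of the transition function is strongly consistent in integrated Prokhorov distance. If the chain is not equirecurrent, then every estimator fails after a suitable measurable relabeling of the states inside any prescribed set of positive measure. For equirecurrent chains and sets of finite invariant measure, we also obtain almost everywhere convergence for slowly refined partitions, consistency of rounded $K$-means states under a moment condition, and, on bounded sets under a Hölder condition, the rate for independent samples.

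*Key words and phrases.* Markov chain, consistent estimator, null recurrence, invariant measure, strong ergodicity, representative states.

**1. Introduction.** Let $\{X_n\}_{n\ge0}$ be a Markov chain in $\mathbb R^d$ with initial law $\mu$, time-invariant kernel $P(x,A)$, and transition function $F(y|x)=P(x,\{z:z\le y\})$. All sets and functions below are Borel. Write $\tau_A=\min\{n\ge0:X_n\in A\}$. We call the chain *recurrent* if

$$\Pr[\tau_A<\infty]=\begin{cases}1,&\mu(A)>0,\\0,&\mu(A)=0.\end{cases}\tag{1.1}$$

In the language of [4], the chain is conservative and ergodic. The law of each $X_n$ is then absolutely continuous with respect to $\mu$, and each set of positive measure is visited infinitely often from almost every state. A stationary ergodic chain is recurrent. So is a Harris recurrent chain [17], when $\mu$ is equivalent to its invariant measure. But a recurrent chain need not have any $\sigma$-finite invariant measure equivalent to $\mu$ [19].

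We call a recurrent chain *equirecurrent* if (1.1) holds uniformly over large sets:

$$\lim_{n\to\infty}\ \sup_{\mu(A)\ge\delta}\Pr[\tau_A>n]=0\qquad\text{for every }\delta>0.\tag{1.2}$$

Our purpose is to show that (1.2) marks the boundary of consistent estimation of $F$ for recurrent chains when no smoothness is assumed. It yields an invariant measure, and it suffices for estimation on every set of finite invariant measure. It is also necessary, chain by chain, if estimation is to survive a relabeling of the states.

Yakowitz [25] estimated $F$ by grouping the observations around representative states. He studied strong consistency for continuous $F$ when a limiting distribution dominates the transitions. Later work [26, 9, 22] allowed Harris recurrent chains, including null recurrent ones, under continuity or smoothness conditions. Reviewing the subject, Yakowitz, Györfi, Kieffer and Morvai [27] wrote: "It is difficult to imagine a Markov condition weaker than Harris recurrence under which statistical inference is assured." Equirecurrence is such a condition. Moreover, it is implied by every hypothesis on recurrent chains which assures consistent estimation and is unaffected by relabeling, as recurrence and mixing hypotheses in the usual sense are.

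For stationary ergodic data, positive results are known under side information, such as a Lipschitz bound [27] or given bounds on the marginal density [2]. Known negative results defeat particular partitioning estimates [5], or show that no single method works for a very large class of processes [1, 18, 6]. They do not decide what happens for a given chain. For stationary chains, (1.2) amounts to the absence of almost invariant sets. This is the strong ergodicity of Connes and Weiss [3] and Schmidt [23], a close relative of Rosenblatt's uniform ergodicity [21]. We use an argument of Marrakchi [16] from that subject.

Section 2 states the main results, and Sections 3 to 5 prove them. Section 6 gives examples. Section 7 treats rates and the clustering method proposed heuristically in [25].

**2. Construction of the estimator and statement of results.** Fix a set $U$ with $\mu(U)>0$. Let $Y_0,Y_1,\dots$ be the successive states of the chain which lie in $U$, and let $Y_i'$ be the state immediately following $Y_i$ in the original chain. We index the estimate by the number $N$ of pairs $(Y_i,Y_i')$ observed, which tends to infinity with time. Given a finite partition, let $C_N(x)$ be the cell containing $x$, and put

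$$F_N(y|x)=\frac{\#\{i<N:Y_i\in C_N(x),\ Y_i'\le y\}}{\#\{i<N:Y_i\in C_N(x)\}}.\tag{2.1}$$

On a cell containing no observations, any distribution function may be used.

A finite sequence of *representative states* determines a partition: $x$ is assigned to the nearest one, $c_N(x)$, with ties going to the least index. These states may depend on the data in any measurable way. A rule for choosing them is *admissible* if there are nonrandom numbers $M_N=o(N)$ and nonrandom lists $\mathcal L_N$ of sequences of at most $M_N$ points, with $\log|\mathcal L_N|=o(N)$, such that with probability 1:

(A1) the chosen sequence belongs to $\mathcal L_N$ for all large $N$;

(A2) $N^{-1}\sum_{i<N}\min(1,\|Y_i-c_N(Y_i)\|)\to0$.

An admissible rule may also replace (2.1) by any distribution function on cells containing fewer than $k_N$ observations, where $k_N\ge1$ and $k_NM_N=o(N)$.

Apart from its treatment of ties, the rule of [25] is the case in which the representative states are the first $[N^{1/2}]$ terms of a fixed dense sequence and $k_N=[N^{1/3}]$. When $U$ has finite invariant measure, this rule satisfies (A2) by the ergodic theorem for $\{Y_i\}$ (see Section 4).

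A *relabeling inside* $U$ is a map $\varphi:\mathbb R^d\to\mathbb R^d$ with three properties: it is the identity off $U$ and maps $U$ into $U$; it is one-to-one on a set of full $\mu$-measure; and $\mu\varphi^{-1}$ has a $\mu$-density bounded away from $0$ and $\infty$. Then $\{\varphi(X_n)\}$ is a Markov chain with the same dependence structure and the same null sets as $\{X_n\}$. Let $F^\varphi$ be its transition function.

Let $\rho$ be the Prokhorov metric. An *estimator* is any sequence of measurable rules assigning a distribution $\hat F_n(\cdot|x)$ to a record of $n+1$ states and a point $x$. It is *weakly consistent on $U$ for $\varphi$* if, when applied to $\varphi(X_0),\dots,\varphi(X_n)$, it satisfies

$$\int_U\rho\big(\hat F_n(\cdot|x),F^\varphi(\cdot|x)\big)\,\mu(dx)\to0\quad\text{in probability}.$$

THEOREM 1. *Let the chain be recurrent.*

(a) *If it is equirecurrent, it has a $\sigma$-finite invariant measure $\pi$ equivalent to $\mu$, and such a measure is unique up to a constant factor.*

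(b) *If it is equirecurrent and $0<\pi(U)<\infty$, then for every admissible rule, with probability 1,*

$$\int_U\rho\big(F_N(\cdot|x),F(\cdot|x)\big)\,\pi(dx)\to0 .$$

(c) *If it is not equirecurrent, then for every $U$ with $\mu(U)>0$ and every estimator, there is a relabeling inside $U$ for which the estimator is not weakly consistent on $U$.*

In (c) the estimator may be designed with full knowledge of $P$, $\mu$ and $U$. A relabeling inside $U$ preserves equirecurrence and the invariant measure of $U$, so we obtain the following.

COROLLARY. *A recurrent chain is equirecurrent if and only if, for some $U$ with $\mu(U)>0$, some estimator is weakly consistent on $U$ for all relabelings inside $U$. In that case the rule of* [25] *is strongly consistent for all these relabelings, on every $U$ of finite positive invariant measure.*

To apply (b), the statistician must be able to name a set of finite invariant measure. For a stationary chain one takes $U=\mathbb R^d$. If $\pi$ is finite on bounded sets, any ball of positive measure will do. We make no positive claim for sets of infinite measure.

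Convergence at individual states holds if the partitions are refined slowly. Let $N_j=2^{2^j}$. Let $\mathcal C_j$ be nonrandom nested partitions which together generate the Borel sets, with $|\mathcal C_j|\le N_j^{1/8}$.

THEOREM 2. *Let the chain be equirecurrent and $0<\pi(U)<\infty$. Use $\mathcal C_j$ in* (2.1) *when $N_j\le N<N_{j+1}$. Then with probability 1, for $\pi$-almost every $x\in U$, $F_N(\cdot|x)\to F(\cdot|x)$ weakly. In particular, $\sup_y|F_N(y|x)-F(y|x)|\to0$ for almost every $x\in U$ at which $F(y|x)$ is continuous in $y$.*

**3. Existence of an invariant measure.** Part (a) extends the theorem of Harris [7]. Since there may be no regeneration, we use a cancellation argument in the spirit of the Chacon–Ornstein theorem (see [4]).

PROOF OF THEOREM 1(a). Define $T$ by $(f\mu)P=(Tf)\mu$. This is a positive operator on $L^1(\mu)$ which preserves integrals, and it extends monotonically to all functions with values in $[0,\infty]$. By recurrence,

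$$\sum_{t\ge0}T^tf=\infty\ \text{ a.e.}\qquad\text{whenever }f\ge0,\ \int f\,d\mu>0,\tag{3.1}$$

because the integral of this sum over any set of positive measure is infinite.

For $\frac12\le s<1$ let $g_s=\sum_t s^tT^t1$. Put $\Psi(u)=u/(1+u)$, and choose $a_s$ so that $f_s=g_s/a_s$ satisfies $\int\Psi(f_s)\,d\mu=\frac12$. By (3.1), $a_s\to\infty$ as $s\uparrow1$. We show that $\Psi(f_s)$ is Cauchy in $L^1(\mu)$.

Fix $\delta>0$. By (1.2) there is $L$ such that $\Pr[\tau_B>L]\le\delta/2$ whenever $\mu(B)\ge\delta$. Let $s<s'$ and $e=f_s-f_{s'}$. Since $f_s=sTf_s+1/a_s$ and $f_{s'}\ge sTf_{s'}$, we have $e\le sTe+1/a_s$. Iterating and averaging gives $e\le Ke+r$, where

$$K=\frac1{L+1}\sum_{t=0}^L(sT)^t,\qquad r\ge0,\qquad\int r\,d\mu\le L/a_s .$$

Hence $e^+\le Ke^+-\min(Ke^+,Ke^-)+r$. As $\int Ke^+d\mu\le\int e^+d\mu<\infty$, it follows that

$$\int\min(Ke^+,Ke^-)\,d\mu\le L/a_s.\tag{3.2}$$

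Suppose that $A=\{e>\delta\}$ and $B=\{e<-\delta\}$ both have measure at least $\delta$. The function $v=\sum_{t\le L}T^t1_A$ satisfies

$$\int_Bv\,d\mu\ge\Pr[X_0\in A,\ \tau_B\le L]\ge\delta/2 .$$

It is dominated by the integrable function $\sum_{t\le L}T^t1$. So there is $M\ge1$, not depending on $s$ or $s'$, with $\int(v-M)^+d\mu\le\delta/4$. Thus $\int_B\min(v,1)\,d\mu\ge\delta/(4M)$. Also,

$$Ke^+\ge\frac{\delta2^{-L}v}{L+1},\qquad Ke^-\ge\frac{\delta1_B}{L+1}.$$

The left side of (3.2) is therefore at least $\delta^22^{-L}/(4M(L+1))$, which is impossible for $s$ near 1.

So for $s$ near 1 and every $s'>s$, one of $A,B$ has measure less than $\delta$. The function $\Psi$ is increasing, 1-Lipschitz and bounded by 1. Hence either the positive or the negative part of $\Psi(f_s)-\Psi(f_{s'})$ has integral at most $2\delta$. These two integrals are equal, and the Cauchy property follows.

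Along some sequence $s\uparrow1$, the $f_s$ now converge almost everywhere to a function $f$ with values in $[0,\infty]$ and $\int\Psi(f)\,d\mu=\frac12$. Fatou's lemma gives $Tf\le f$. By (3.1), a nonnegative function with $Tf\le f$ which is positive, or infinite, on a nonnull set is so almost everywhere. Hence $0<f<\infty$ almost everywhere. Since $\sum_tT^t(f-Tf)\le f$, (3.1) also gives $Tf=f$. Take $\pi=f\mu$.

If $f'$ is another invariant density and $c>0$, then $\min(f,cf')$ is subinvariant, and so invariant by the same argument. Thus $(f-cf')^+$ is invariant, and is either zero almost everywhere or positive almost everywhere. As $c$ is arbitrary, $f/f'$ is constant. ∎

**4. Consistency.** In this section the chain is equirecurrent, and $\pi$ denotes the restriction of the invariant measure to $U$, normalized to have mass 1.

The sequence $\{Y_i\}$ is a Markov chain on $U$; call its kernel $Q$. Decomposing the invariance equation according to the last visit to $U$ gives $\pi Q\le\pi$. Both sides have mass 1, so $\pi Q=\pi$. Recurrence makes this chain ergodic. The law of $Y_0$ is absolutely continuous with respect to $\pi$, so almost sure statements proved for the initial law $\pi$ hold for the original chain. Put

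$$\pi_N=\frac1N\sum_{i<N}\delta_{Y_i},\qquad b(A)=\int_AQ(x,U\setminus A)\,\pi(dx),$$

$$\omega(\kappa)=\sup\{\pi(A):A\subset U,\ \pi(A)\le\tfrac12,\ b(A)\le\kappa\}.$$

The function $b$ is subadditive, is continuous under convergence in measure, and satisfies $b(A)=b(U\setminus A)$.

LEMMA 1. *$\omega(\kappa)\to0$ as $\kappa\to0$.*

PROOF. Otherwise there are sets $A_j\subset U$ with $b(A_j)\to0$ such that $\pi(A_j)$ and $\pi(U\setminus A_j)$ are bounded away from zero. Then $\mu(A_j)$ and $\mu(U\setminus A_j)$ are at least some $\delta>0$. For fixed $n$, consider the event that $Y_0\notin A_j$ but $Y_i\in A_j$ for some $i\le n$. Under the initial law $\pi$ its probability is at most $nb(A_j)$. By absolute continuity, its probability for the original chain also tends to 0. Hence $\liminf_j\Pr[\tau_{A_j}>n]\ge\delta$ for every $n$, contrary to (1.2). ∎

In the rest of this section, probabilities are computed with $Y_0\sim\pi$.

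LEMMA 2. *Let $0<\kappa\le1$ and $\omega(\kappa)<\frac14$. There is $D\subset U$, with $\pi(D)\ge1-\omega(\kappa)$ and $b(D)\le\kappa$, which has the following property. If $g$ vanishes off $D$, $|g|\le1$, $\pi g=0$ and $\sigma^2=\pi g^2$, then for all $N$ and $\varepsilon>0$,*

$$\Pr[|\pi_Ng|\ge\varepsilon]\le3\exp\Big(-\frac{N\kappa^2\varepsilon^2}{32(\sigma^2+\varepsilon)}\Big).\tag{4.1}$$

The construction of $D$ is Marrakchi's maximality argument [16]; see also [13]. It is followed by the usual proof of Cheeger's inequality [11]. For inequalities like (4.1) under a global spectral gap, see [12, 8].

PROOF. The family of sets $W$ with $\pi(W)\le\frac14$ and $b(W)\le\kappa\pi(W)$ is closed under increasing countable unions. It therefore has a member $W$ which is maximal up to null sets. Then $\pi(W)\le\omega(\kappa)$. Put $D=U\setminus W$.

Let $\Gamma$ be the average of the laws of $(Y_0,Y_1)$ and $(Y_1,Y_0)$. We claim that

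$$\Gamma(A\times(D\setminus A))\ge\kappa\pi(A)\qquad\text{if }A\subset D,\ \pi(A)\le\pi(D)/2.\tag{4.2}$$

If not, then $\pi(A)>0$ and

$$b(W\cup A)\le b(W)+\Gamma(A\times(D\setminus A))\le\kappa\pi(W\cup A).$$

So $\pi(W\cup A)$ is below $\frac14$ or above $\frac34$. It is at most $\frac58$, and maximality is contradicted.

Let $h\in L^2(\pi)$ be real. Let $u$ be the positive or negative part of $h$ minus a median of $h$ on $D$. Applying (4.2) to the level sets of $u^2$ in $D$, and then the Schwarz inequality, gives

$$\kappa\int_Du^2d\pi\le\frac12\int_{D\times D}|u^2(x)-u^2(y)|\,d\Gamma\le\Big(\int(u(x)-u(y))^2d\Gamma\Big)^{1/2}\Big(\int_Du^2d\pi\Big)^{1/2}.$$

Let $a$ be the mean of $h$ on $D$ and $V=\int_D(h-a)^2d\pi$. Adding the resulting bounds on $\int_Du^2d\pi$ for the two choices of $u$, we get

$$\frac{\kappa^2V}2\le\frac12\int(h(x)-h(y))^2d\Gamma=\|h\|^2-\langle h,Qh\rangle.\tag{4.3}$$

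Now let $0<\theta\le\kappa^2/4$ and $w=(1-\theta g)^{-1/2}$. Define $Sf=wQ(wf)$ on complex $L^2(\pi)$. Since $e^{\theta g}\le w^2\le\frac43$,

$$\mathbb E\exp(N\theta\,\pi_Ng)\le\langle w,S^{N-1}w\rangle .\tag{4.4}$$

Take $\|f\|=1$ and $h=w|f|$. Then $\|h\|^2=1+\theta\pi(gh^2)$ and $a^2\le\|h\|^2/\pi(D)\le2$. Because $g$ has mean zero and vanishes off $D$, we have $\pi(gh^2)\le V+2a\sigma V^{1/2}$. By (4.3),

$$|\langle f,Sf\rangle|\le\langle h,Qh\rangle\le1+2\theta a\sigma V^{1/2}-\kappa^2V/4\le1+8\theta^2\sigma^2/\kappa^2 .$$

Berger's power inequality says that the numerical radius $\nu(S)=\sup_{\|f\|=1}|\langle f,Sf\rangle|$ of a bounded operator on a complex Hilbert space satisfies $\nu(S^k)\le\nu(S)^k$. So (4.4) is at most $\frac43\exp(8N\theta^2\sigma^2/\kappa^2)$. Markov's inequality with $\theta=\kappa^2\varepsilon/(16(\sigma^2+\varepsilon))$, applied to $g$ and $-g$, yields (4.1). ∎

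LEMMA 3. *Let $\mathcal G_N$ be nonrandom families of functions bounded in absolute value by 1, with $\log|\mathcal G_N|=o(N)$. Then $\max_{f\in\mathcal G_N}|\pi_Nf-\pi f|\to0$ with probability 1.*

PROOF. Take $D$ from Lemma 2. Let $f_D$ be the mean of $f$ on $D$, and put $g=(f-f_D)1_D/2$. Then

$$|\pi_Nf-\pi f|\le2|\pi_Ng|+|\pi_N(D)-\pi(D)|+\pi_N(U\setminus D)+\pi(U\setminus D).$$

By (4.1) and the Borel–Cantelli lemma, the first term tends to 0 uniformly over $\mathcal G_N$. By the ergodic theorem, the sum of the others has limit at most $2\omega(\kappa)$. Let $\kappa\to0$. ∎

PROOF OF THEOREM 1(b). Fix $y$. Write $m=F(y|\cdot)$, $m_N=F_N(y|\cdot)$ and $\xi_i=1\{Y_i'\le y\}-m(Y_i)$. By the strong Markov property, $s(Y_i)\xi_i$ is a martingale difference sequence for any fixed function $s$ with $|s|\le1$. The Azuma–Hoeffding inequality gives

$$\Pr\Big[\Big|N^{-1}\sum_{i<N}s(Y_i)\xi_i\Big|\ge\varepsilon\Big]\le2e^{-N\varepsilon^2/2}.\tag{4.5}$$

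There are at most $|\mathcal L_N|2^{M_N}=e^{o(N)}$ functions $s$ which have a constant value $\pm1$ on each cell of a partition from the list. Apply Lemma 3 to the functions $s$ and $sm$, and apply (4.5) with the Borel–Cantelli lemma. With probability 1, summing over the cells of the chosen partition,

$$\sum_C\Big(|\pi_N(C)-\pi(C)|+|\pi_N(m1_C)-\pi(m1_C)|+\Big|N^{-1}\sum_{i<N}1_C(Y_i)\xi_i\Big|\Big)\to0.\tag{4.6}$$

Let $\bar m_N$ be obtained by averaging $m$ over each cell with respect to $\pi$. On a cell where (2.1) is used,

$$\pi_N(C)\,m_N=\pi_N(m1_C)+N^{-1}\sum_{i<N}1_C(Y_i)\xi_i.\tag{4.7}$$

So the term of (4.6) belonging to that cell bounds $\int_C|m_N-\bar m_N|\,d\pi$. The other cells have total $\pi_N$-mass $o(1)$, and hence total $\pi$-mass $o(1)$. Thus $\pi|m_N-\bar m_N|\to0$.

For any bounded Lipschitz function $u$,

$$\pi|m-\bar m_N|\le2\pi|m-u|+2\pi|u-u\circ c_N|.$$

The last term tends to 0, by (A2) and Lemma 3 applied to the functions $\min(1,\|x-c_N(x)\|)$ arising from the list. Such functions $u$ are dense in $L^1(\pi)$, so $\pi|m_N-m|\to0$.

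With probability 1 this holds for all rational $y$ at once. Every subsequence then has a further subsequence along which, for almost every $x$, $F_N(y|x)\to F(y|x)$ at all rational $y$. This implies weak convergence, and bounded convergence completes the proof. ∎

PROOF OF THEOREM 2. Fix $y$ and keep the notation $m,\xi_i$. Let $Z\sim\pi$ be independent of the chain. Let $j$ be determined by $N_j\le N<N_{j+1}$, and let $C$ be the cell of $\mathcal C_j$ containing $Z$. We have $\Pr[\pi(C)<N_j^{-1/4}]\le N_j^{-1/8}$, so almost surely $\pi(C)\ge N_j^{-1/4}$ eventually.

Put $\varepsilon_j=N_j^{-1/3}$, so that $\varepsilon_j=o(\pi(C))$. By (4.5), the last term of (4.7) is eventually at most $\varepsilon_j$ in absolute value for every cell. By martingale convergence, $\pi(m1_C)/\pi(C)\to m(Z)$. In view of Fubini's theorem, it remains to prove that almost surely

$$\pi_N(f1_C)-\pi(f1_C)=o(\pi(C))\qquad\text{for }f=1\text{ and }f=m.\tag{4.8}$$

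For large $j$, let $D_j$ be the set of Lemma 2 for $\kappa_j=N_j^{-1/8}$, and put $V_j=\bigcup_{i\ge j}(U\setminus D_i)$. Each finite partial union has $b\le2\kappa_j$. Adding one set at a time shows that its measure is at most $\omega(2\kappa_j)<\frac14$. Hence $b(V_j)\le2\kappa_j$ and $\pi(V_j)\downarrow0$.

Comparing $V_j$ with a fixed $V_i$ and then letting $i\to\infty$ gives two facts. The ergodic theorem yields $\pi_N(V_j)\to0$, and martingale convergence yields $\pi(C\cap V_j)=o(\pi(C))$. We now split the observations into three groups.

*Observations off $V_j$.* Apply (4.1) to $f'-(\pi f'/\pi(D_j))1_{D_j}$, where $f'=f1_{C\setminus V_j}$, for each possible cell $C$ and with $\varepsilon=\varepsilon_j$. Each probability is at most $3\exp(-N^{1/12}/64)$, which is summable over cells and over $N$. So eventually

$$\big|\pi_Nf'-\pi f'\cdot\pi_N(D_j)/\pi(D_j)\big|\le\varepsilon_j .$$

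By the two facts above, $\pi_Nf'-\pi(f1_C)=o(\pi(C))$.

*Observations in $B_j=V_j\setminus V_{j+5}$.* The maximal ergodic inequality, applied to each cell, gives

$$\Pr\Big[\sup_k\pi_k(C\cap B_j)>\varepsilon\pi(C)\Big]\le\pi(B_j)/\varepsilon .$$

Since $\sum_j\pi(B_j)\le5$, this group contributes $o(\pi(C))$ almost surely.

*Observations in $V_{j+5}$.* Eventually $Y_0\notin V_{j+5}$. The probability of entering this set from outside before step $N_{j+1}$ is at most $2N_{j+1}\kappa_{j+5}=2N_j^{-2}$. So eventually this group is empty.

This proves (4.8). Taking all rational $y$ gives weak convergence, and the last assertion is Pólya's theorem. ∎

**5. Failure of all estimators.** In this section the chain is recurrent but not equirecurrent. It may have no invariant measure. We first find sets which are spread evenly over any given cells, but which the chain avoids for a long time with fixed probability.

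LEMMA 4. (i) *There are no integer $k\ge0$, nonzero measure $\nu$ and set $C$ with $\mu(C)>0$ such that $P^k(x,\cdot)\ge\nu$ for all $x\in C$. In particular, $\mu$ has no atoms.*

(ii) *For every $\varepsilon>0$ there are a set $G$ with $\mu(G)\ge1-\varepsilon$ and numbers $\theta,p>0$ with the following property. Given $n$ and finitely many disjoint sets $G_i\subset G$, there is a set $A$ with $\mu(A\cap G_i)\ge\theta\mu(G_i)$ for all $i$ and $\Pr[\tau_A>n]\ge p$.*

PROOF. There are $\delta>0$ and sets $A_j$ with $\mu(A_j)\ge\delta$ and $\Pr[\tau_{A_j}>j]\ge\delta$. Passing to a subsequence, we may assume that $1_{A_j}\to h$ in the weak* topology of $L^\infty(\mu)$. Then $P^t1_{A_j}\to P^th$ in the same sense. Since $\int h\,d\mu\ge\delta$, recurrence gives $\sum_tP^th>0$ almost everywhere. Put

$$A_j(k,\eta)=\{x:\Pr\nolimits_x[\tau_{A_j}\le k]\ge\eta\}.$$

Choose $i$ with $(1-\eta)^i\le\delta/2$, and let $R=i(k+1)$. Apply the strong Markov property at every $(k+1)$st visit to $A_j(k,\eta)$. The probability of making $R$ visits by time $n$ while avoiding $A_j$ through time $n+k$ is at most $(1-\eta)^i$. So for $j\ge n+k$,

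$$\Pr[\text{fewer than }R\text{ of }X_0,\dots,X_n\text{ lie in }A_j(k,\eta)]\ge\delta/2.\tag{5.1}$$

Suppose that $k,\nu,C$ are as in (i). Then $\nu\ll\mu$, so $\nu(P^th)=2\eta>0$ for some $t$ and $\eta$. Hence $C\subset A_j(k+t,\eta)$ for large $j$. By (5.1), $C$ is visited only finitely often with positive probability, a contradiction. An atom would give such a minorization with $k=0$.

For (ii), choose $k$ and $\eta>0$ so that $G=\{(k+1)^{-1}\sum_{t\le k}P^th\ge2\eta\}$ has measure at least $1-\varepsilon$. We have

$$(k+1)^{-1}\sum_{t\le k}P^t1_{A_j}\le\eta+1_{A_j(k,\eta)}.$$

So for large $j$, the set $A_j(k,\eta)$ occupies at least the fraction $\eta/2$ of every $G_i$. Divide its intersection with each $G_i$ into $R$ parts of equal measure, and assemble these into $R$ disjoint sets, each having one part from every $G_i$. On the event in (5.1), at least one of these sets is missed. Hence one of them has the required properties, with $\theta=\eta/(2R)$ and $p=\delta/(2R)$. ∎

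The proof of (c) runs as follows. We spread a small set of states with a high transition probability over a region $H$ which no other states occupy. A consistent estimator must eventually report a high value on $H$. We then move into $H$ a set of states, many with a low transition probability, which the chain has a fixed chance of not having visited. This is repeated at finer and finer scales.

Inductive constructions against a given estimator appear in [1, 18, 6], and an adversarial relabeling of a countable chain, due to Ryabko, is presented in [5]. To handle discontinuous estimators we average over Owen's random scrambles [20].

PROOF OF THEOREM 1(c). Suppose that some estimator is weakly consistent on $U$ for all relabelings inside $U$.

*Step 1: a real-valued target.* Choose a countable dense set of reals $t$ for which all the hyperplanes $\{x_i=t\}$ are $\mu$-null. A *box* is a half-open rectangle with endpoints in this set.

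Since $\mu$ has no atoms, recurrence gives $P(x,\{x\})<1$ almost everywhere. So there are disjoint boxes $I$ and $E_0$ such that $P(x,E_0)>0$ on a nonnull subset of $U\cap I$. For some box $E\subset E_0$, the function $m=P(\cdot,E)$ is not almost everywhere constant on $U\cap I$. Otherwise the restriction of $P(x,\cdot)$ to $E_0$ would be one fixed nonzero measure for almost all $x\in U\cap I$, contrary to Lemma 4(i).

Take $G,\theta,p$ from Lemma 4(ii), with $\varepsilon$ so small that $m$ is still nonconstant on $C=U\cap I\cap G$. There are $m_0$ and $\gamma>0$ such that

$$S_0=C\cap\{m\le m_0-\gamma\},\qquad S_1=C\cap\{m\ge m_0+\gamma\}$$

both have positive measure. Decreasing $\theta$, assume that $\theta=2^{-q}$ for an integer $q\ge1$.

Any two nonatomic standard probability spaces are Borel isomorphic [10, Theorem 17.41]. We use this to identify $(C,\mu(\cdot|C))$ with the space of binary sequences under the fair coin measure $\lambda$. Write $[w]$ for the set of sequences beginning with the word $w$. Let $\Phi$ be the set of relabelings inside $C$, and call a member *uniform* if it preserves $\lambda$.

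Let $f_n(x_0,\dots,x_n;x)$ be the mass which the estimate at $x$ gives to $E$. Let $Z\sim\lambda$ be independent of the chain, and write $\varphi X=(\varphi X_0,\dots,\varphi X_n)$. For $\varphi\in\Phi$ we have $\varphi^{-1}E=E$. So the relabeled transition law at $\varphi Z$ gives mass $m(Z)$ to $E$, and almost surely gives no mass to the boundary of $E$. Consistency therefore implies

$$\mathcal R_n(\varphi):=\mathbb E|f_n(\varphi X;\varphi Z)-m(Z)|\to0\qquad\text{for every }\varphi\in\Phi.\tag{5.2}$$

*Step 2: symmetrization.* A *scramble* is a map $\sigma$ which is the identity off $C$ and acts on $C$ by

$$(\sigma v)_{i+1}=v_{i+1}+\zeta(v_1\cdots v_i)\pmod 2,\qquad i\ge0,$$

where $\zeta$ assigns a bit to each finite word. Scrambles are $\lambda$-preserving bijections, so $\sigma\varphi\in\Phi$ whenever $\varphi\in\Phi$.

Choose the bits of $\zeta$ independently and fairly, and replace $f_n$ by the average of $f_n(\sigma x_0,\dots,\sigma x_n;\sigma x)$. By Jensen's inequality and bounded convergence, (5.2) still holds. For a fixed scramble $\sigma'$, the composition $\sigma\sigma'$ has the same law as $\sigma$. So the new $f_n$ is unchanged when one scramble is applied to all its arguments.

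Suppose that finitely many points lie in different cylinders of length $L$. A single scramble can then move each of them to any prescribed point of its own cylinder. We use this fact in the next step.

*Step 3: one stage of the construction.* Put $\delta=p\theta\lambda(S_0)/12$. We claim that, given a uniform $\varphi$, integers $\ell,n_0\ge1$ and $\varepsilon>0$, there are a uniform $\varphi'$, integers $n\ge n_0$ and $L>\ell$, and $\eta>0$, such that:

(I) the first $\ell$ digits of $\varphi'$ and $\varphi$ agree off a set of $\lambda$-measure at most $\varepsilon$;

(II) $\mathcal R_n(\chi)\ge3\gamma\delta$ for every uniform $\chi$ whose first $L$ digits agree with those of $\varphi'$ off a set of $\lambda$-measure at most $\eta$.

Choose a word $w_0$ of length $\ell$ and a set $B\subset S_1\cap\varphi^{-1}[w_0]$ whose measure $\beta$ satisfies $0<2\beta\le\min(\theta,\varepsilon)$. Divide $B$ into pieces $B_w$ of equal measure, indexed by the words of length $\ell$.

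Assign to each point of $C$ the first $\ell$ digits of its image under $\varphi$. Then, for each $w\ne w_0$, exchange the words assigned to $B_w$ and to a subset of $\varphi^{-1}[w]$ of the same measure. Let $C_w$ be the set now assigned $w$. We have $\lambda(C_w)=2^{-\ell}$ and $B\cap C_w=B_w$, and the assignment has changed on a set of measure at most $\varepsilon$.

Let $H$ be the set of sequences whose digits $\ell+1,\dots,\ell+q$ all equal 1, so that $\lambda(H)=\theta$. Define $\psi\in\Phi$ by mapping

$$B_w\ \text{ onto }\ [w]\cap H,\qquad C_w\setminus B_w\ \text{ onto }\ [w]\setminus H,$$

in each case by an isomorphism of the normalized measures. Given $Z\in B$, the point $\psi Z$ is uniformly distributed on $H$, and $m(Z)\ge m_0+\gamma$. By (5.2) for $\psi$, we can fix $n\ge n_0$ such that, for $V\sim\lambda$ independent of the chain,

$$\Pr[V\in H,\ f_n(\psi X;V)\le m_0]\le\delta.\tag{5.3}$$

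Almost surely $\psi$ is one-to-one on $\{X_0,\dots,X_n\}$, and $V$ differs from every $\psi X_i$. So we can fix $L\ge\ell+q$ such that the following has probability at least $1-\delta$:

$$V\text{ and the }\psi\text{-images of the distinct }X_i\in C,\ i\le n,\text{ lie in different cylinders of length }L.\tag{5.4}$$

Partition $C\setminus B$ according to membership in $S_0$ and the first $L$ digits of $\psi$. Put $\theta'=(\theta-\beta)/(1-\beta)$, which lies in $[\theta/2,\theta]$. By Lemma 4(ii), after passing to a subset, there is $A\subset C\setminus B$ which occupies exactly the fraction $\theta'$ of each cell and satisfies $\Pr[\tau_A>n]\ge p$.

Off $A$, let the first $L$ digits of $\varphi'$ be those of $\psi$. On $A\cap C_w$, distribute them equally among the cylinders of length $L$ in $[w]\cap H$. Each such cylinder outside $H$ then receives mass

$$2^{-L}\,\frac{1-\beta}{1-\theta}\,(1-\theta')=2^{-L}.$$

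The cylinders inside $H$ receive equal masses, which must also be $2^{-L}$. So the remaining digits can be supplied by isomorphisms which make $\varphi'$ uniform. Its first $\ell$ digits equal $w$ on $C_w$, and (I) holds.

By absolute continuity, choose $\eta$ so that any subset of $C$ of $\lambda$-measure at most $\eta$ has probability at most $\delta$ of containing one of $X_0,\dots,X_n,Z$. Let $\chi$ be as in (II), and take $V=\chi Z$. This point has law $\lambda$ and is independent of the chain.

The event $\{\tau_A>n,\ Z\in A\cap S_0\}$ has probability at least $p\theta\lambda(S_0)/2=6\delta$. Remove from it the event in (5.3), the failure of (5.4), and the event that one of $X_0,\dots,X_n,Z$ lies in the exceptional set of (II). What remains has probability at least $3\delta$.

On the remaining event, $V\in H$, and $\chi X_i$ and $\psi X_i$ have the same first $L$ digits whenever $X_i\in C$. By (5.4), some scramble takes $\psi X$ to $\chi X$ and fixes $V$. Therefore

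$$f_n(\chi X;\chi Z)=f_n(\psi X;V)>m_0\ge m(Z)+\gamma,$$

and (II) follows.

*Step 4: passage to the limit.* Enumerate the cylinders of $C$ as $K_1,K_2,\dots$. Let $\varphi_0$ be the identity and $L_0=0$. Suppose that $\varphi_{k-1}$ is defined. Being one-to-one off a null set, it generates the Borel sets up to null sets [10, Section 15.A]. So there is $\ell_k>L_{k-1}$ such that each of $K_1,\dots,K_k$ is within $2^{-k}$ in measure of a set determined by the first $\ell_k$ digits of $\varphi_{k-1}$. Apply Step 3 with

$$\varphi=\varphi_{k-1},\qquad\ell=\ell_k,\qquad n_0=k,\qquad\varepsilon=\varepsilon_k=2^{-k}\min(1,\eta_1,\dots,\eta_{k-1}),$$

and call the results $\varphi_k,n_k,L_k,\eta_k$.

By the Borel–Cantelli lemma, $\varphi_k$ converges digit by digit, almost everywhere, to a map $\chi$ which preserves $\lambda$. The first $\ell_{k+1}$ digits of $\chi$ and $\varphi_k$ agree off a set of measure at most

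$$\sum_{i>k}\varepsilon_i\le\min(2^{-k},\eta_k).$$

It follows that every $K_i$ is $\chi$-measurable up to a null set. The $K_i$ separate points, so $\chi$ is one-to-one off a null set, and hence is uniform. Now (II) gives $\mathcal R_{n_k}(\chi)\ge3\gamma\delta$ for all $k$, contradicting (5.2). ∎

**6. Applications.**

*Harris chains.* A Harris recurrent chain has a minorization of the kind excluded by Lemma 4(i) [17, Theorem 5.2.2]. So it is equirecurrent. This covers the second experiment of [25], in which $X_{n+1}$ is a sine function of $X_n$ plus a noise having an atom at zero. That chain satisfies Doeblin's condition in two steps, but $F(y|x)$ is discontinuous in $x$, so the theorem of [25] does not apply to it.

*Stationary chains.* Take $U=\mathbb R^d$. A stationary ergodic chain is equirecurrent exactly when $\omega(\kappa)\to0$. One direction is Lemma 1. The other follows from Lemma 3 with a single set for each $N$, since the proof of that lemma uses only $\omega(\kappa)\to0$. Every strongly mixing stationary chain qualifies, however slow the rate, because the variance of $\pi_N(A)$ then tends to 0 uniformly in $A$.

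*A null recurrent chain which is not Harris recurrent.* Let $W_n$ move on the unit sphere in $\mathbb R^3$ by a rotation through $\pm\arccos(-3/5)$ about one of the three coordinate axes, the six choices being equally likely. Its transition operator has norm less than 1 on square integrable functions of mean zero [14]. Let $S_n$ be an independent simple random walk on the integers, and put $X_n=(S_n,W_n)$. Let $\mu$ be the product of a strictly positive law on the integers and normalized area.

A set with $\mu(A)\ge\delta$ has a section of area at least $\delta/2$ over one of finitely many integers, which depend only on $\delta$. For any $r$, the walk visits each of these integers $r$ times by time $n$ with probability tending to 1. By Chebyshev's inequality, $W$ misses the section at $r$ given times with probability $O(1/(r\delta^2))$. So the chain is equirecurrent.

Its invariant measure is infinite, but finite on bounded sets, so Theorems 1(b) and 2 apply on every ball of positive measure. The state space is a disjoint union of countable closed classes, so the chain is not Harris recurrent.

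*Chains for which inference fails.* The symmetric random walk on the line with steps $\pm1,\pm\sqrt2$ is recurrent when $\mu$ is equivalent to Lebesgue measure. Choose integers $q_j\to\infty$ with $q_j\sqrt2\to0\pmod1$, and let $A_j=\{x:q_jx\bmod1<\frac12\}$. Then $\mu(A_j)\to\frac12$, and $\Pr[\tau_{A_j}>n]\to\frac12$ for each $n$. So Theorem 1(c) applies. Any method which learns this walk must use some property of its coordinates, such as smoothness.

By Theorem 1(a), part (c) also applies to every recurrent chain which has no equivalent $\sigma$-finite invariant measure.

**7. Efficient multivariate estimation.** Yakowitz [25, Section 4] proposed choosing the representative states by approximately minimizing

$$J(c_1,\dots,c_M)=\sum_{i<N}\min_j\|Y_i-c_j\|^2 .$$

For independent data, such partitions were analyzed by Lugosi and Nobel [15]. We show that the proposal is valid for equirecurrent chains when the centers are stored with finite precision. We also show that, under a Hölder condition, equirecurrence alone gives the rate which is optimal for independent data [24], with the number of visits as sample size.

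THEOREM 3. *Let the chain be equirecurrent, and let $\pi(U)=1$.*

(a) *Suppose that $\int_U\|x\|^2d\pi<\infty$, $M_N\to\infty$ and $M_N\log N=o(N)$. Choose $M_N$ centers in the convex hull of $Y_0,\dots,Y_{N-1}$ for which $J$ is within a fixed factor of its minimum, and round their coordinates to multiples of $1/N$. This rule is admissible, so the conclusion of Theorem* 1(b) *holds.*

(b) *Suppose that $U$ is bounded and that, for a given $y$, the function $F(y|\cdot)$ is Hölder continuous on $U$ with exponent $\alpha\in(0,1]$. In* (2.1) *use a grid of cubes of side $h=N^{-1/(2\alpha+d)}$. If $Z$ is drawn from $\pi$ on $U$ independently of the chain, then*

$$F_N(y|Z)-F(y|Z)=O_P\big(N^{-\alpha/(2\alpha+d)}\big).$$

PROOF. (a) By the ergodic theorem, the rounded centers eventually lie in $[-N,N]^d$. So (A1) holds with $|\mathcal L_N|\le(2N^2+1)^{dM_N}$. For any fixed finite set of points $z_j$, the ergodic theorem also gives

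$$\limsup_N N^{-1}\min J\le\int_U\min_j\|x-z_j\|^2\,d\pi,$$

and the right side can be made arbitrarily small. Rounding moves each center by at most $\sqrt d/N$. Thus (A2) holds.

(b) By absolute continuity we may assume $Y_0\sim\pi$. Fix $\delta>0$, and take $\kappa$ and $D$ from Lemma 2 with $\pi(D)\ge1-\delta$. Let $M=O(h^{-d})$ be the number of cubes meeting $U$. With probability at least $1-2\delta$, the cube $C$ containing $Z$ has $p=\pi(C\cap D)\ge\delta/M$. Condition on such a cube.

Apply (4.1) to $1_{C\cap D}-(p/\pi(D))1_D$, for which $\sigma^2\le p$, with $\varepsilon=p/4$. We have $\pi_N(D)/\pi(D)\to1$ and $N/M\to\infty$. So with probability tending to 1, uniformly over these cubes, $C$ contains at least $k_0=\lceil N\delta/(2M)\rceil$ observations.

Let $\Sigma_k$ be the sum of the $\xi_i$ over the first $k$ visits to $C$. This is a martingale with increments bounded by 1, and the Hájek–Rényi–Chow inequality gives

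$$\Pr\Big[\sup_{k\ge k_0}|\Sigma_k|/k>a\Big]\le\frac2{a^2k_0}.$$

By (4.7), the estimation error is at most this supremum plus the oscillation of $F(y|\cdot)$ on $C\cap U$, which is $O(h^\alpha)$. Both $k_0^{-1/2}$ and $h^\alpha$ are $O(N^{-\alpha/(2\alpha+d)})$, and $\delta$ was arbitrary. ∎
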